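\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newcommand{\Sa}{\mathcal S}
\newcommand{\Oa}{\mathcal O}
\newcommand{\Ra}{\mathcal R}
\newcommand{\La}{\mathcal L}
\newcommand{\Ma}{\mathcal M}
\newcommand{\Qa}{\mathcal Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}

\begin{document}
\title{The number of Sylvester equations needed to expand\\ the square root matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recursion of Del Moral and Niclas expands $\sqrt{A+H}$ to order $n$ around a positive definite matrix $A$ by solving $n$ Sylvester equations. We determine how far this number can be reduced. We consider formulae built from $H$ and analytic functions of $A$ by block matrix arithmetic and linear matrix equations, all nonsingular at $H=0$. For matrices of size larger than $n$, the least number of equations is exactly $\lceil\log_3(n+1)\rceil$. It is exactly $n$ if their coefficients may depend only on $A$. The same values hold for all $p$-th roots. For the square root, the logarithmic bound is attained by an iteration of Halley type that converges whenever $A+H$ is positive semidefinite, with a dimension-free remainder estimate.
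\end{abstract}

\section{Introduction}

Updating a matrix square root after a perturbation is a recurring task in filtering and in iterative refinement. The first order correction is the solution of a Sylvester equation. Del Moral and Niclas~\cite{dn} showed that each further Fr\'echet derivative costs one more Sylvester equation with the same coefficients, so that $n$ equations give the Taylor expansion of order $n$. Newton's method~\cite{higham86} changes the coefficients at each step and reaches the same order with $\lceil\log_2(n+1)\rceil$ equations. There are also rational iterations of high order that solve no Sylvester equation~\cite{higham}, but they rely on a starting point that commutes with the matrix. The recent refinement algorithm of Gao, Kressner and Shao~\cite{gks} has no such starting point, and it returns to Sylvester equations with fixed coefficients.

In this note we find the exact number of equations that are needed, in a large class of matrix formulae. The recursion of~\cite{dn} turns out to be optimal among formulae with fixed coefficients. When the coefficients may vary, Newton's method is not optimal, and the correct base of the logarithm is $3$.

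We write $\Sa_r$ for the real symmetric $(r\times r)$-matrices, $\Sa_r^0$ for the positive semidefinite ones and $\Sa_r^+$ for the positive definite ones. The principal square root is denoted by $\varphi$. The symbol $\Vert\cdot\Vert$ stands for either the spectral norm $\Vert\cdot\Vert_2$ or the Frobenius norm. For $A,A+H\in\Sa_r^+$, the remainder estimate of~\cite{dn} reads
\begin{equation}\label{dn-bound}
\Big\Vert\varphi(A+H)-\varphi(A)-\sum_{1\leq j\leq n}\frac{1}{j!}\,\nabla^j\varphi(A)\cdot H\Big\Vert
\leq \frac{K^n}{4^{n}}\binom{2n}{n}\,\lambda_{\min}(A)^{-(n+1/2)}\,\Vert H\Vert^{n+1},
\end{equation}
where $K$ equals $1$ for the first norm and $\sqrt r$ for the second.

We now describe the class of formulae. Fix $r$ and a nonempty open interval $J\subset(0,\infty)$. Let $\Sa_r(J)$ be the set of $A\in\Sa_r$ with spectrum in $J$, and let $\Oa$ be the ring of real analytic functions on $J$. A \emph{formula} in the variables $(A,H)$ is a finite list of block matrices, with any numbers of $(r\times r)$-blocks, in which each member is one of the following:
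\begin{itemize}
\item[(i)] the matrix $H$, or a block matrix $g(A)=(g_{ab}(A))$ with $g_{ab}\in\Oa$;
\item[(ii)] a sum, product, inverse or transpose of earlier members;
\item[(iii)] the solution $Z$ of a linear matrix equation
\begin{equation}\label{lme}
\sum_{\ell}P_\ell\,Z\,Q_\ell=R,
\end{equation}
where the finitely many square matrices $P_\ell,Q_\ell$ and the matrix $R$ are earlier members.
\end{itemize}
We require the inverted matrices in (ii) and the linear operators in (iii) to be nonsingular at $(A,0)$ for every $A\in\Sa_r(J)$. The formula is then defined for all small $H$. Its last member is an $(r\times r)$-matrix $F(A,H)$. We say that the formula has \emph{order $n$} for a function $f\in\Oa$ if, for every $A\in\Sa_r(J)$,
$$
F(A,H)=f(A+H)+O(\Vert H\Vert^{n+1})\qquad\mbox{as $H\to0$ in $\Sa_r$}.
$$

A member of type (i) has \emph{depth} $0$. The depth of a member of type (ii) is the largest depth of its arguments, and for type (iii) it is this number plus one. The depth of the formula is that of $F$. It is at most the number of equations (\ref{lme}), and it does not charge for equations solved in parallel. A formula is \emph{frozen} if all its coefficients $P_\ell,Q_\ell$ are of the form $g(A)$.

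Constant matrices of type (i) allow blocks to be assembled and extracted. The class therefore contains coupled systems of equations with any number of terms, as well as rational approximants of any degree. The recursion of~\cite{dn} is a frozen formula of order $n$ with $n$ equations.

Our main result is the following lower bound.

\begin{theo}\label{th-lower}
Assume that $f\in\Oa$ is not a rational function, and that $r>n\geq1$. Then every formula of order $n$ for $f$ has depth at least $\lceil\log_3(n+1)\rceil$. Every frozen formula of order $n$ for $f$ has depth at least $n$.
\end{theo}

For the square root, the first bound is attained with one ordinary Sylvester equation per step.

\begin{theo}\label{th-upper}
Let $A\in\Sa_r^+$ and $B=A+H\in\Sa_r^0$. Starting from $X_0=\varphi(A)$, set $P_k=X_k^{-1}B+X_k$ and define $W_k$ and $X_{k+1}$ by
\begin{equation}\label{iteration}
P_kW_k+W_kP_k=X_k^{-1}B-X_k,\qquad X_{k+1}=X_k\,(I+W_k)(I-W_k)^{-1}.
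\end{equation}
These matrices are well defined and $X_k\in\Sa_r^+$. For every $k\geq0$ and for both norms,
\begin{equation}\label{new-bound}
\Vert\varphi(A+H)-X_k\Vert\leq\frac{\rho^{\,3^k-1}}{3^k}\,\lambda_{\min}(A)^{-1/2}\,\Vert H\Vert,
\qquad \rho:=\min\Big(1,\frac{\Vert H\Vert_2}{\lambda_{\min}(A)}\Big).
\end{equation}
Equality holds for $A=I$ and $H=-I$.
\end{theo}

Both lower bounds are also exact for higher roots.

\begin{theo}\label{th-roots}
Let $p\geq2$ be an integer and $r>n\geq1$. The least number of equations (\ref{lme}) in a formula of order $n$ for $f(x)=x^{1/p}$ is $\lceil\log_3(n+1)\rceil$. Among frozen formulae it is $n$. For $p=2$ both minima are attained with $(r\times r)$ Sylvester equations.
\end{theo}

Some comments on these statements are in order.

With $n=3^k-1$, the right side of (\ref{new-bound}) is at most
$$
\frac{1}{n+1}\,\lambda_{\min}(A)^{-(n+1/2)}\,\Vert H\Vert^{n+1}.
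$$
This has the form of (\ref{dn-bound}), with $1/(n+1)$ in place of a constant of size $K^n/\sqrt{\pi n}$. For instance, three Sylvester equations give order $26$, and no formula of depth three gives order $27$ when $r\geq28$. The estimate also shows that $X_k$ converges to $\varphi(B)$ for every $B\in\Sa_r^0$, whereas the Taylor series already diverges for $H=2A$.

Some condition on $r$ is necessary in theorem~\ref{th-lower}, since for $r=1$ every Taylor polynomial has depth $0$. The theorem counts matrix equations and is not a bound on scalar operations. It does not cover methods that use individual entries, traces or a spectral decomposition of $A+H$, nor equations that become singular as $H\to0$. Rounding errors are not considered.

We finally relate these results to earlier work. Questions on the optimal order of an iteration are classical; see Kung and Traub~\cite{kt}, where the cost is the number of evaluations of a scalar function. We are not aware of an earlier result that limits the order in terms of the number of linear matrix equations. Our proof uses Opitz's description of divided differences by bidiagonal matrices~\cite{opitz}. It also uses Strahler numbers of trees, which Esparza, Kiefer and Luttenberger connected to Newton's method~\cite{ekl,els}. Here they control the denominators that an arbitrary formula can create. The number $3$ appears because an interval of odd length cannot be cut into two intervals of odd length.

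For $r=1$ the iteration (\ref{iteration}) is Halley's method $x\mapsto x(3b+x^2)/(b+3x^2)$. The usual extension of that method to noncommuting matrices solves two linear equations per step. The step (\ref{iteration}) is instead a Newton step for the Riccati equation, in the sense of Stewart~\cite{stewart}, that makes the range of $\binom{I-W}{X_k(I+W)}$ invariant under $\left(\begin{smallmatrix}0&I\\ B&0\end{smallmatrix}\right)$. Cubic convergence of related subspace iterations is known~\cite{eas,amsv,av}, and we do not claim that phenomenon as new. What we add on the constructive side is the global estimate (\ref{new-bound}) and the formula for $p$-th roots in section~\ref{sec-roots}.

\section{Proof of theorem~\ref{th-lower}}

We fix a formula of order $n$ for $f$, with $r>n\geq1$. We first show that it expresses a divided difference of $f$ as a sum of fractions with restricted denominators. We then show, by an iterated residue, that certain denominators must occur.

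\paragraph{Step 1: reduction to a divided difference.}
Since $A$ and $H$ are symmetric, the transpose of each member can be computed alongside it, by transposing the rule that defines it. This preserves the depth, the nonsingularity condition and the frozen property. We may thus assume that the formula contains no transposition. We use this version to evaluate the formula at nonsymmetric $H$.

Index the rows and columns of a block by $0,\dots,r-1$. For a block matrix $M$, let $M_{ij}$ be the matrix formed by the $(i,j)$ entries of its blocks, so that $(MM')_{ij}=\sum_cM_{ic}M'_{cj}$. From now on
$$
A=\mathrm{diag}(x_0,\dots,x_{r-1}),\qquad x_i\in J.
$$

By induction along the list, at $H=0$ each member $M$ equals $m(A)$ for some matrix $m$ over $\Oa$. This is clear for (i) and (ii). For (iii), let $p_\ell(A)$ and $q_\ell(A)$ be the values of $P_\ell$ and $Q_\ell$ at $H=0$. The equation splits into the equations $L(x_i,x_j)Z_{ij}=R_{ij}$, where $L(x,y)$ is the linear map
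$$
Y\mapsto\sum_\ell p_\ell(x)\,Y\,q_\ell(y).
$$
The nonsingularity condition and $r\geq2$ show that $L(x,y)$ is invertible for all $x,y\in J$, and the claim follows. Let $\chi(x,y)$ be the product of the determinants $\det L(x,y)$ over all equations of the formula. It has no zero on $J^2$, and it is a finite sum of products $\alpha(x)\beta(y)$ with $\alpha,\beta\in\Oa$.

Let $N$ be the matrix with entries $N_{i,i+1}=1$ and zeros elsewhere, and let $\Lambda=\mathrm{diag}(1,t,\dots,t^{r-1})$ with $t\neq0$. Conjugating every block by $\Lambda$ fixes the matrices $g(A)$ and is compatible with all the operations. Hence, if the formula is defined at $(A,H)$, it is defined at $(A,\Lambda H\Lambda^{-1})$, and
\begin{equation}\label{scaling}
M(A,\Lambda H\Lambda^{-1})_{ij}=t^{i-j}\,M(A,H)_{ij}.
\end{equation}
Take $H=tN$ with $t$ small, so that $\Lambda H\Lambda^{-1}=N$. We see that the formula is defined at $(A,N)$. Letting $t\to0$, we also find
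$$
M(A,N)_{ij}=0\quad\mbox{for $i>j$},\qquad M(A,N)_{ii}=m(x_i).
$$

Next take the symmetric matrix $H=t(N+N^T)$, so that $\Lambda H\Lambda^{-1}=N+t^2N^T$. The relation (\ref{scaling}) also holds for $f(A+H)$, defined by the holomorphic functional calculus. Since the formula has order $n$, we obtain
$$
F(A,N+t^2N^T)_{0n}-f(A+N+t^2N^T)_{0n}=t^{-n}\,O(|t|^{n+1}).
$$
The $(0,n)$ entry of $(zI-A-N)^{-1}$ is $\prod_{0\leq i\leq n}(z-x_i)^{-1}$. Letting $t\to0$ and using Cauchy's formula, we conclude that, for distinct $x_0,\dots,x_n$,
\begin{equation}\label{divided}
F(A,N)_{0n}=\sum_{0\leq i\leq n}f(x_i)\prod_{0\leq j\leq n,\ j\neq i}(x_i-x_j)^{-1}.
\end{equation}

\paragraph{Step 2: the denominators that a formula can create.}
A \emph{diagram} is a set $\Gamma$ of intervals $[a,b]$, with integers $0\leq a<b\leq n$, any two of which are nested or have disjoint interiors. We say that $\Gamma$ lies in $[i,j]$ if all its intervals do. The \emph{rank} of an interval of $\Gamma$ is defined recursively. It is always at least $1$. It is at least $j+1$ exactly when the interval contains two intervals of $\Gamma$ that have disjoint interiors and rank at least $j$. The Strahler number $s(\Gamma)$ is the largest rank, and the height $h(\Gamma)$ is the largest number of pairwise nested intervals. Both are $0$ for the empty diagram. We use two facts.

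\begin{itemize}
\item[(a)] If $\Gamma_1$ lies in $[i,c]$ and $\Gamma_2$ lies in $[c,j]$, then $\Gamma_1\cup\Gamma_2$ is a diagram. Its Strahler number and its height are the maxima of those of $\Gamma_1$ and $\Gamma_2$.
\item[(b)] Let $k\geq1$, $i<j$ and $i\leq a\leq b\leq j$. Let $\Gamma_1,\Gamma_2,\Gamma_3$ lie in $[i,a]$, $[a,b]$, $[b,j]$ respectively. Assume that $s(\Gamma_1),s(\Gamma_3)\leq k-1$, that $s(\Gamma_2)\leq k$, and that $[a,b]\in\Gamma_2$ if $a<b$. Then the diagram $\Gamma_1\cup\Gamma_2\cup\Gamma_3\cup\{[i,j]\}$ has Strahler number at most $k$.
\end{itemize}

The rank of an interval depends only on the intervals it contains. This proves (a), and shows that in (b) the intervals other than $[i,j]$ keep their rank. If $[i,j]$ had rank at least $k+1$, it would contain two intervals of rank at least $k$ with disjoint interiors. Both would belong to $\Gamma_2$. Then $[a,b]$ would have rank at least $k+1$ in $\Gamma_2$, a contradiction. This proves (b).

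Let $\Ra$ be the ring of functions on $J^{n+1}$ that are finite sums of products $g_0(x_0)\cdots g_n(x_n)$ with $g_i\in\Oa$. A \emph{$\Gamma$-fraction} is a function
$$
g\prod_{[a,b]\in\Gamma}\chi(x_a,x_b)^{-e_{ab}}\qquad\mbox{with $g\in\Ra$ and integers $e_{ab}\geq0$}.
$$
We claim the following, all members being evaluated at $(A,N)$.

\begin{quote}
$(\ast)$ If $M$ has depth $k$ and $0\leq i\leq j\leq n$, then each entry of $M_{ij}$ is a finite sum of $\Gamma$-fractions whose diagrams lie in $[i,j]$ and satisfy $s(\Gamma)\leq k$. If the formula is frozen, they can be chosen to satisfy $h(\Gamma)\leq k$ as well.
\end{quote}

We argue by induction along the list. Empty diagrams suffice when $i=j$, and for members of type (i). Sums are immediate, and products follow from (a). Inverses follow from (a), by induction on $j-i$ in the identity
$$
(M^{-1})_{ij}=-m(x_i)^{-1}\sum_{i<c\leq j}M_{ic}\,(M^{-1})_{cj}\qquad(i<j).
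$$
Now let $Z$ solve (\ref{lme}) and have depth $k$. Then $P_\ell$, $Q_\ell$ and $R$ have depth at most $k-1$, and for $i<j$ we have
\begin{equation}\label{substitution}
Z_{ij}=L(x_i,x_j)^{-1}\Big[R_{ij}-\sum_\ell\ \sum_{\substack{i\leq a\leq b\leq j\\ (a,b)\neq(i,j)}}(P_\ell)_{ia}\,Z_{ab}\,(Q_\ell)_{bj}\Big].
\end{equation}
By Cramer's rule, the entries of $L(x_i,x_j)^{-1}$ are $\{[i,j]\}$-fractions. We prove $(\ast)$ for $Z_{ij}$ by induction on $j-i$, with the additional property that $[i,j]$ belongs to each diagram when $i<j$. For the terms of the double sum this is exactly (b). For the term $R_{ij}$ it is (b) with $a=b=j$. If the formula is frozen, the double sum vanishes, and adding $[i,j]$ to a diagram of $R_{ij}$ raises its height by at most one. This proves $(\ast)$.

\paragraph{Step 3: the denominators that must occur.}
From now on $k$ is the depth of the formula. By $(\ast)$, the divided difference (\ref{divided}) is a finite sum of $\Gamma$-fractions with $s(\Gamma)\leq k$, and with $h(\Gamma)\leq k$ in the frozen case. We fix such a sum.

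Colour the points $0,\dots,n$ with two colours, so that $0$ and $n$ have different colours. Choose a total order $0\prec v_1\prec\dots\prec v_n$ on these points with $v_1=n$. We claim that, for any such choices, one of the diagrams $\Gamma$ of the sum has the following property.

\begin{quote}
$(\ast\ast)$ Every point $v\neq0$ is an endpoint of an interval of $\Gamma$ whose other endpoint precedes $v$ and has the other colour.
\end{quote}

For the square root, the idea is to use the branch $\sqrt x$ at the points of one colour and the branch $-\sqrt x$ at the others, and then to take an iterated residue on the diagonal. We carry this out algebraically, so that no analytic continuation is needed.

Let $\Omega$ be an algebraic closure of the field of fractions of $\Oa$. It contains the field $\RR(x)$ of rational functions, and $f\notin\RR(x)$. Hence $\Omega$ has an automorphism $\sigma$ that fixes $\RR(x)$ pointwise and satisfies $\sigma(f)\neq f$. Indeed, send $f$ to another root of its minimal polynomial if it is algebraic over $\RR(x)$, and to $f+1$ otherwise, and extend to $\Omega$ using a transcendence basis. Let $\sigma_i$ be the identity if $i$ has the colour of $0$, and $\sigma_i=\sigma$ otherwise.

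Let $z_1,\dots,z_n$ be indeterminates, put $z_0=0$, and consider the field
$$
\FF=\Omega((z_{v_n}))\cdots((z_{v_2}))((z_{v_1})).
$$
Its elements are formal Laurent series in $z_{v_1}$, whose coefficients are Laurent series in $z_{v_2}$, and so on. For $v\neq0$, the elements that contain no negative power of $z_v$ form a subring $\FF_v$. By the Leibniz rule, the maps
$$
\tau_i(g)=\sum_{j\geq0}\sigma_i\big(g^{(j)}\big)\,\frac{z_i^j}{j!}
$$
are $\RR$-algebra homomorphisms from $\Oa$ to $\FF$. The ring $\Ra$ is the algebraic tensor product over $\RR$ of $n+1$ copies of $\Oa$. So there is a homomorphism $\Theta:\Ra\to\Omega[[z_1,\dots,z_n]]\subset\FF$ such that
$$
\Theta\big(g_0(x_0)\cdots g_n(x_n)\big)=\tau_0(g_0)\cdots\tau_n(g_n).
$$
Since $\sigma(x)=x$, we have $\Theta(x_i-x_j)=z_i-z_j$.

Consider an interval $[a,b]$, name its endpoints $u\prec w$, and set $\xi=\Theta(\chi(x_a,x_b))$. If $u$ and $w$ have the same colour, the power series $\xi$ has the constant term $\sigma_u(\chi(x,x))\neq0$. Then $\xi^{-1}\in\FF_v$ for every $v$.

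Suppose that the colours differ. Write $\chi(x_a,x_b)=\sum_\ell\alpha_\ell(x_u)\beta_\ell(x_w)$, with nonzero $\alpha_\ell$ and with $\beta_\ell$ linearly independent over $\RR$. The value of $\xi$ at $z_u=0$ is $\sum_\ell\sigma_u(\alpha_\ell)\,\tau_w(\beta_\ell)$. If it were zero, then, since $w\neq0$, we would have
$$
\sum_\ell\sigma_u(\alpha_\ell)\,\sigma_w\big(\beta_\ell^{(j)}\big)=0\qquad\mbox{for all $j\geq0$}.
$$
The Wronskian of the $\beta_\ell$ would then vanish identically, which is impossible for linearly independent analytic functions. Thus $\xi$ is invertible in $\Omega((z_w))[[z_u]]$, which is read as $\Omega((z_w))$ if $u=0$. In this case $\xi^{-1}\in\FF_v$ for every $v\neq w$.

In particular $\Theta$ maps no denominator to zero. We may therefore clear the denominators in the identity between (\ref{divided}) and the sum of $\Gamma$-fractions, apply $\Theta$, and divide again in $\FF$. We compare the coefficients of $(z_1\cdots z_n)^{-1}$ on the two sides.

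If $\Gamma$ violates $(\ast\ast)$ at a point $v$, the image of any $\Gamma$-fraction lies in $\FF_v$, and its coefficient is zero. The image of the divided difference is
$$
\sum_{0\leq i\leq n}\tau_i(f)\prod_{j\neq i}(z_i-z_j)^{-1}.
$$
We expand it first in $z_{v_1}=z_n$. Only the terms $i=0$ and $i=n$ have a pole in this variable, and the coefficient of $z_n^{-1}$ is
$$
(\sigma(f)-f)\prod_{0<j<n}(-z_j)^{-1}.
$$
The coefficient of $(z_1\cdots z_n)^{-1}$ is thus $(-1)^{n-1}(\sigma(f)-f)\neq0$. Hence some diagram of the sum satisfies $(\ast\ast)$.

\paragraph{Step 4: the two colourings.}
Suppose first that the formula is frozen. Give one colour to $0$ and the other to $1,\dots,n$. A diagram satisfying $(\ast\ast)$ contains the nested intervals $[0,1],\dots,[0,n]$. Therefore $k\geq h(\Gamma)\geq n$.

For a general formula we must show that $n<3^k$. If not, the formula also has order $3^k$, and we may take $n=3^k$. Colour the points by their parity. Put $0$ first, and order the other points by decreasing $3$-adic valuation, breaking ties arbitrarily. Then $n$ is odd and $v_1=n$, as required. Moreover, any point that precedes a multiple of $3^j$ is a multiple of $3^j$. Let $\Gamma$ be a diagram with $s(\Gamma)\leq k$ that satisfies $(\ast\ast)$. We prove by induction on $j$ that an interval $[a,b]\in\Gamma$ of odd length, whose endpoints are multiples of $3^j$, has rank at least $j+1$.

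This is trivial for $j=0$. For $j\geq1$ write $b-a=3^{j-1}\nu$, where $\nu\geq3$ is odd. There are $\nu-1$ multiples $v$ of $3^{j-1}$ strictly between $a$ and $b$. For each of them, $(\ast\ast)$ provides an interval $I_v\in\Gamma$ of odd length whose endpoints are multiples of $3^{j-1}$. These intervals are distinct, because $v$ is the later endpoint of $I_v$ for the order $\prec$. Each has an endpoint in the interior of $[a,b]$, so it is strictly contained in $[a,b]$ by the definition of a diagram. Their lengths, divided by $3^{j-1}$, therefore lie in the set $\{1,3,\dots,\nu-2\}$, which has only $(\nu-1)/2$ elements. So two of them have the same length. These two are not nested, and hence have disjoint interiors. Both have rank at least $j$ by the induction hypothesis, so $[a,b]$ has rank at least $j+1$.

Applying $(\ast\ast)$ to $v=n$ gives $[0,3^k]\in\Gamma$. This interval has rank at least $k+1$, which contradicts $s(\Gamma)\leq k$. Theorem~\ref{th-lower} is proved. \qed

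\section{Proof of theorem~\ref{th-upper}}

We study one step $X\mapsto X_+$ of (\ref{iteration}) from an arbitrary $X\in\Sa_r^+$. Set
$$
Y=X^{-1/2}BX^{-1/2}\in\Sa_r^0,\qquad D=Y-X=X^{-1/2}(B-X^2)X^{-1/2}.
$$
In terms of $V=X^{1/2}WX^{-1/2}$, the Sylvester equation becomes
\begin{equation}\label{lyapunov}
(Y+X)\,V+V\,(Y+X)=D.
\end{equation}
Since $Y+X\in\Sa_r^+$, it has a unique solution, which is symmetric. Let $u$ be a unit eigenvector of $V$ with eigenvalue $w$, and put $a=u^TXu>0$ and $b=u^TYu\geq0$. Testing (\ref{lyapunov}) against $u$ gives
\begin{equation}\label{eigenvalue}
w=\frac{b-a}{2(b+a)}\in\Big[-\frac12,\frac12\Big],\qquad
\frac{w^2}{1-w^2}=\frac{(b-a)^2}{3(b-a)^2+16ab}.
\end{equation}
Thus $T=(I+V)(I-V)^{-1}$ exists and is positive definite, and so is $X_+=X^{1/2}TX^{1/2}$.

Let $D_+$ be the matrix $D$ associated with $X_+$. We have $B-X_+^2=X^{1/2}(Y-TXT)X^{1/2}$, and (\ref{lyapunov}) yields
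$$
(I-V)(Y-TXT)(I-V)=(I-V)Y(I-V)-(I+V)X(I+V)=VDV.
$$
The matrix $U=X_+^{-1/2}X^{1/2}T^{1/2}$ is orthogonal, and the last two identities give
$$
D_+=U\,GDG\,U^T\qquad\mbox{with}\qquad G=V(I-V^2)^{-1/2}.
$$
Consequently $\Vert D_+\Vert\leq\Vert G\Vert_2^2\,\Vert D\Vert$, and by (\ref{eigenvalue}) we always have
\begin{equation}\label{third}
\Vert D_+\Vert\leq\Vert D\Vert/3.
\end{equation}
Suppose further that $B\geq\mu^2I$ with $\mu>0$, and that $\Vert D\Vert_2\leq\delta$. Then $|b-a|\leq\delta$, and the Cauchy--Schwarz inequality gives $ab\geq\mu^2(u^TXu)(u^TX^{-1}u)\geq\mu^2$. In this case (\ref{eigenvalue}) yields
\begin{equation}\label{cubic}
\Vert D_+\Vert\leq\frac{\delta^2}{3\delta^2+16\mu^2}\,\Vert D\Vert.
\end{equation}

Next we check that $D$ controls the error $E=\varphi(B)-X$, in the sense that
\begin{equation}\label{error}
\Vert E\Vert\leq\Vert D\Vert.
\end{equation}
Put $S=\varphi(B)+X$ and $D'=S^{-1/2}X^{1/2}DX^{1/2}S^{-1/2}$. Since $X\leq S$, we have $\Vert D'\Vert\leq\Vert D\Vert$. Moreover
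$$
SE+ES=2(B-X^2)=2\,S^{1/2}D'S^{1/2}.
$$
Testing this identity against the eigenvectors of $E$ gives $\Vert E\Vert_2\leq\Vert D'\Vert_2$. In an orthonormal eigenbasis of $S$, with eigenvalues $s_i$, it reads $E_{ij}=2\sqrt{s_is_j}\,(s_i+s_j)^{-1}D'_{ij}$. Hence $|E_{ij}|\leq|D'_{ij}|$, which settles the Frobenius norm and proves (\ref{error}).

Now let $D_k$ be the matrix $D$ associated with $X_k$, and put $\lambda=\lambda_{\min}(A)$ and $\eta=\Vert H\Vert_2$. We have $D_0=A^{-1/4}HA^{-1/4}$, so that $\Vert D_0\Vert\leq\lambda^{-1/2}\Vert H\Vert$. If $\eta=0$ or $\eta\geq\lambda$, the estimate (\ref{new-bound}) follows from (\ref{third}) and (\ref{error}).

If $0<\eta<\lambda$, then $B\geq\mu^2I$ with $\mu=\sqrt{\lambda-\eta}$. Define $\theta>0$ and $\delta_k$ by
$$
\cosh\theta=\frac{2\lambda}{\eta}-1\geq\frac1\rho,\qquad \delta_k=\frac{2\mu}{\sinh(3^k\theta)}.
$$
Then $\delta_0=\lambda^{-1/2}\eta$, and the identity $\sinh3y=3\sinh y+4\sinh^3y$ gives
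$$
\frac{\delta_{k+1}}{\delta_k}=\frac{\delta_k^2}{3\delta_k^2+16\mu^2}.
$$
By induction, (\ref{cubic}) shows first that $\Vert D_k\Vert_2\leq\delta_k$, and then that $\Vert D_k\Vert\leq(\delta_k/\delta_0)\Vert D_0\Vert$ for both norms. With $m=3^k$, the binomial expansion of $(\cosh\theta\pm\sinh\theta)^m$ gives $\sinh m\theta\geq m\cosh^{m-1}\theta\,\sinh\theta$. Therefore $\delta_k/\delta_0\leq\rho^{m-1}/m$, and (\ref{new-bound}) follows from (\ref{error}).

For $A=I$ and $H=-I$ we find $W_k=-I/2$ and $X_k=3^{-k}I$, so that equality holds. Theorem~\ref{th-upper} is proved. \qed

\section{Proof of theorem~\ref{th-roots}}\label{sec-roots}

The function $x^{1/p}$ is not rational, so both lower bounds follow from theorem~\ref{th-lower}. It remains to construct the formulae.

For $p=2$ and $H=0$, the iteration (\ref{iteration}) has $X_k=\varphi(A)$, $P_k=2\varphi(A)$ and $W_k=0$. The nonsingularity condition is thus satisfied, and by (\ref{new-bound}) the matrix $X_k$ is a formula of order $3^k-1$ with $k$ Sylvester equations.

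For general $p$, fix $A\in\Sa_r^+$. Let $B\in\Sa_r$ be close to $A$, and let $X$ be a matrix close to $A^{1/p}$, not necessarily symmetric. We write $[Y,Z]=YZ-ZY$, $R=B-X^p$ and $C=p^{-1}X^{1-p}$, and we set
$$
\La(Z)=\sum_{a+b=p-1}X^aZX^b,\qquad
\Ma(Z)=C\sum_{a+b=p-2}(a+1)\,X^aZX^b,
$$
$$
\Qa(Z)=(X+Z)^p-X^p-\La(Z),
$$
where $a,b$ range over nonnegative integers. One step of the construction is
\begin{equation}\label{root-step}
\La(Z)+\Ma([R,Z])=R,\qquad X_+=X+Z-C\,\Qa(Z).
\end{equation}
It involves a single equation of the form (\ref{lme}). At $(X,B)=(A^{1/p},A)$ the operator of this equation reduces to the value $\La_0$ of $\La$, whose eigenvalues are positive. Its inverse is therefore bounded near that point, and the estimates below are uniform there.

Let $E=B^{1/p}-X$, so that $R=\La(E)+\Qa(E)$. The matrices $X^p+R$ and $X+E$ commute, and $[\La(E),X]=-[X^p,E]$. It follows that
$$
[\Qa(E),X]=-[R,E].
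$$
A summation by parts also gives $\La(CY)=Y+\Ma([Y,X])$ for every matrix $Y$. Hence $E'=E+C\,\Qa(E)$ satisfies $\La(E')=R-\Ma([R,E])$, that is,
$$
\La(E')+\Ma([R,E'])=R+\Ma([R,C\,\Qa(E)])=R+O(\Vert E\Vert^3).
$$
Comparing with (\ref{root-step}), we find $Z=E'+O(\Vert E\Vert^3)$. Since all terms of $\Qa$ have degree at least two, we also have $\Qa(Z)=\Qa(E)+O(\Vert E\Vert^3)$. We conclude that
$$
X_+=B^{1/p}+O(\Vert E\Vert^3).
$$
Starting from $X=A^{1/p}$ with $B=A+H$, the error after $k$ steps is $O(\Vert H\Vert^{3^k})$. The choice $k=\lceil\log_3(n+1)\rceil$ gives order $n$.

In the frozen case we use the classical chord iteration
$$
X_0=A^{1/p},\qquad X_{j+1}=X_j+\La_0^{-1}(B-X_j^p).
$$
The errors $E_j=B^{1/p}-X_j$ satisfy $E_0=O(\Vert H\Vert)$ and, inductively, $B-X_j^p=\La_0(E_j)+O(\Vert H\Vert\,\Vert E_j\Vert)$. Hence $E_{j+1}=O(\Vert H\Vert\,\Vert E_j\Vert)$, and $X_n$ is a frozen formula of order $n$ with $n$ equations. For $p=2$ these are Sylvester equations, and the recursion of~\cite{dn} serves equally well. Theorem~\ref{th-roots} is proved. \qed

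\end{document}
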